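# A Sharp Load Threshold for Clique Approximations in Geometric CSMA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large $k_{max}$ should be in the size $k_{max}$ clique approximation of CSMA back-off rates when the network is geometric and dense, and what it costs to take $k_{max}=n$. For disk graphs with a bounded radius ratio and for three-dimensional unit ball graphs, the worst-case answer changes when the largest total target throughput of a clique crosses $1/2$.

At any fixed load below $1/2$, the size $k_{max}$ rates converge geometrically to the size $n$ rates, uniformly in the density. Every link then obtains a constant fraction of its target, and the size $n$ rates have a fully polynomial randomized approximation scheme. At any fixed load above $1/2$, the size $n$ rates can starve all but two links of a unit disk graph, although no fixed $k_{max}$ does so. They are also #P-hard to approximate, both on unit ball graphs and on disk graphs with nearly equal radii.

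We further identify two exceptions. Given disks with a fixed number of distinct radii, the rates can be computed to any precision in polynomial time at all loads below one. For uniformly placed links with a fixed common range and equal targets, geometric convergence extends to every fixed load below one, almost surely as $n$ grows.

## I. Introduction

In the ideal CSMA model [3], [9], the throughputs of the $n$ links are determined by a conflict graph and one back-off rate per link. Several closed form rules have been proposed for setting these rates so that given target throughputs are approximately met. The Bethe approximation of Yun, Shin and Yi [20] uses the edges at a link. The size $k_{max}$ clique approximation of Van Houdt [18] uses all the cliques with at most $k_{max}$ links that contain it. For $k_{max}=n$ it is exact on chordal graphs and yields a fixed point of the inverse generalized belief propagation algorithm of Kai and Liew [10]. It then also equals the Kikuchi approximation found independently by Swamy et al. [15].

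The methods of [15], [18] evaluate these rules by listing cliques, which takes time exponential in the degree when $k_{max}=n$. Geometry does not keep the lists short. A unit disk graph can have $2^{n/2}$ maximal cliques [8], and even a dense random geometric graph has $\exp(\Omega(n^{1/3}))$ of them [19]. In the experiments of [18], on random unit disk graphs with 100 links, the error decreased with $k_{max}$, and $k_{max}=5$ did almost as well as $k_{max}=n$. This suggests that a large $k_{max}$ is expensive, harmless and unnecessary.

We examine whether these three impressions survive in geometric networks of arbitrary density, a question that does not appear to have been raised. The relevant parameter is the *clique load*, the largest sum of the targets over a clique. It is below one for every achievable target vector. Our contributions are the following.

First, we rewrite the alternating formula for the rates as a series with nonnegative terms, and as an integral of a clique polynomial (Section III).

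Second, we treat a fixed clique load $\rho<1/2$, on disk graphs with a bounded radius ratio and on unit ball graphs. Here the size $k_{max}$ and size $n$ rates agree up to a factor $1+O(\sigma^{k_{max}})$ for any $\sigma\in(2\rho,1)$, whatever the degrees. All throughputs are within a constant factor of their targets, and sampling approximates the size $n$ rates in polynomial time (Section IV).

Third, we show that each of these conclusions fails at every fixed load above $1/2$, the last under the usual complexity assumptions. On some unit disk graphs the size $n$ rates leave all but two links with a doubly exponentially small throughput. On unit ball graphs, and on disk graphs with radii in $[1,\beta]$ for any $\beta>1$, it is #P-hard to approximate the rates even within a doubly exponential factor (Section V).

Fourth, for given disks with a fixed number of distinct radii, we compute the rates to any precision in polynomial time, for every $k_{max}$ and every load below one (Section VI). This covers the unit disk graphs of [18].

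Finally, we show that for the random placement and equal targets used in [18], geometric convergence persists up to load one as $n$ grows (Section VII). This is consistent with the good behavior observed there at loads $0.55$, $0.7$ and $0.85$.

Our proofs draw on work about *finding* a maximum clique. That problem is polynomial on unit disk graphs by Clark, Colbourn and Johnson [5], and for a fixed number of radii by Keil and Mondal [11]. Both algorithms end with a bipartite matching computation, which does not count cliques. We instead adapt the rotating calipers dynamic program that Picarella et al. [13] designed to optimize over convex polygons of bounded diameter. Section IV combines the structure theory of Bonamy et al. [2] with the container method of Kleitman and Winston [12].

## II. System model

Let $G=(V,E)$ be the conflict graph and $n=|V|$. Let $\mathcal N_i$ be the set of neighbors of link $i$, and put $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. Under back-off rates $\nu_j>0$, the stationary probability that the active links form the independent set $S$ is $Z(G)^{-1}\prod_{j\in S}\nu_j$, where $Z(G)$ normalizes [3]. The throughput of link $i$ is therefore
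$$p_i=\nu_i\,Z(G-\mathcal N_i^+)/Z(G).$$

The targets are positive numbers $\phi_j$, and the *load* of a set $S$ is $\phi(S)=\sum_{j\in S}\phi_j$. The *clique load* is the largest load of a clique and is always assumed to be below one. The *neighborhood load* is $\max_i\phi(\mathcal N_i^+)$.

The set $\Gamma$ of achievable targets is the interior of the convex hull of the indicator vectors of the independent sets [9]. Suppose that $V$ is partitioned into independent sets $S_1,S_2,\ldots$ with
$$\sum_l\max_{j\in S_l}\phi_j\le\rho<1. \tag{1}$$
Then the clique load is at most $\rho$. Moreover $\vec\phi\in\Gamma$, since the convex hull contains the box $\prod_j[0,\phi_j/\rho]$.

A *disk graph* is the intersection graph of closed disks in the plane. It is a *unit disk graph* if the radii are equal. A *unit ball graph* is the intersection graph of equal closed balls in $\mathbb R^3$.

If the radii lie in $[1,\beta]$, the centers of $\mathcal N_i^+$ are covered by a bounded number of unit squares or cubes, each of which holds a clique. The neighborhood load is then bounded by a constant depending only on $\beta$. No bound on the degrees is assumed anywhere.

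In algorithmic statements, the input consists of rational centers, radii and targets.

## III. Positive representations of the rates

We abbreviate $k_{max}$ to $k$ and write $\mathcal C_k$ for the set of nonempty cliques with at most $k$ links. By [18, Theorems 1 and 2], the size $k$ clique approximation is
$$\nu_i^{(k)}=\phi_i\prod_{K\in\mathcal C_k:\,i\in K}(1-\phi(K))^{-c_K},\qquad c_K=\sum_{L\in\mathcal C_k:\,K\subseteq L}(-1)^{|L|-|K|}. \tag{2}$$
Here the two regions that [18] attaches to a single link have been merged. Let $p_i^{(k)}$ be the throughput of $i$ when all links use (2), and put
$$\Lambda_i^{(k)}=\ln\big(\nu_i^{(k)}/\phi_i\big).$$

Define
$$a_{i,m}^{(k)}=\sum_{(j_1,\ldots,j_m)\in V^m}\phi_{j_1}\cdots\phi_{j_m}\,1_{\{\{i,j_1,\ldots,j_m\}\in\mathcal C_k\}}.$$
We call $(j_1,\ldots,j_m)$ a *word*; its letters may repeat. Further, let $Q_i^{(k)}(y)$ be the sum of $\prod_{j\in L}y_j$ over the cliques $L\subseteq\mathcal N_i$ with $|L|<k$, including $L=\emptyset$.

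**Lemma 1.** *For any conflict graph,*
$$\Lambda_i^{(k)}=\sum_{m\ge1}\frac{a_{i,m}^{(k)}}{m}. \tag{3}$$
*With $y_j(t)=e^{t\phi_j}-1$, we also have*
$$\Lambda_i^{(k)}=\int_0^\infty\Big(e^{t\phi_i}Q_i^{(k)}(y(t))-1\Big)e^{-t}\,\frac{dt}{t}. \tag{4}$$

*Proof.* For a nonempty $S\subseteq V$, exchanging the sums gives
$$\sum_{K\in\mathcal C_k:\,S\subseteq K}c_K=\sum_{L\in\mathcal C_k}\ \sum_{S\subseteq K\subseteq L}(-1)^{|L|-|K|}=1_{\{S\in\mathcal C_k\}}.$$
Hence $\sum_{K\ni i}c_K=1$ and $\sum_{K\ni i}c_K\phi(K)^m=a_{i,m}^{(k)}$. Expanding each $-\ln(1-\phi(K))$ in its power series proves (3).

The same exchange gives
$$\sum_{K\ni i}c_Ke^{t\phi(K)}=e^{t\phi_i}Q_i^{(k)}(y(t)). \tag{5}$$
Now (4) follows from Frullani's formula $-\ln x=\int_0^\infty(e^{-xt}-e^{-t})\,dt/t$. ∎

The series (3) is a discrete analogue of the sum over the complete star diagrams of Ree and Hoover [14]. Its terms are nondecreasing in $k$, and they equal their values at $k=n$ when $m<k$. Thus
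$$0\le\Lambda_i^{(n)}-\Lambda_i^{(k)}\le\sum_{m\ge k}a_{i,m}^{(n)}/m. \tag{6}$$

Bounds on the rates yield bounds on the throughputs. Suppose that the neighborhood load is at most $W$ and that $\Lambda_j^{(k)}\le A$ for all $j$. We have $\Lambda_i^{(k)}\ge0$ and
$$Z(G-\mathcal N_i^+)\le Z(G)\le Z(G-\mathcal N_i^+)\prod_{j\in\mathcal N_i^+}(1+\nu_j).$$
It follows that
$$\exp(-We^A)\le p_i^{(k)}/\phi_i\le e^A. \tag{7}$$

**Lemma 2.** *Let $\phi(\mathcal N_i^+)\le W$. Suppose that every clique $K\subseteq\mathcal N_i^+$ with $|K|\le k$ has a subset $T$ with $|T|\le h$ and $K\subseteq U(T)$, where the set $U(T)$ depends only on $T$ and has load at most $\sigma$. Then*
$$a_{i,m}^{(k)}\le\sum_{l=0}^{\min(h,m)}\binom ml W^l\sigma^{m-l}.$$

*Proof.* The letters of a contributing word form such a clique $K$. Mark the first occurrence of each element of its set $T$. There are $\binom ml$ choices of $l$ marked positions. Once the marked letters are fixed, all the others lie in $U(T)$ and contribute at most $\sigma^{m-l}$. Summing over the marked letters contributes at most $W^l$. ∎

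**Corollary 1.** *Fix $k$, $W$ and $\rho<1$. On any conflict graph with clique load at most $\rho$ and neighborhood load at most $W$, we have $\Lambda_i^{(k)}\le C$ and $1/C\le p_i^{(k)}/\phi_i\le C$, where $C$ depends only on $k$, $W$ and $\rho$.*

*Proof.* Take $T=U(T)=K$ in Lemma 2. Then (3) gives $\Lambda_i^{(k)}\le\sum_{l=0}^kW^l(1-\rho)^{-l-1}$, and (7) applies. ∎

## IV. Clique loads below one half

Below load $1/2$, geometry makes the constant in Corollary 1 independent of $k$.

**Theorem 1.** *Fix $\rho<1/2$, $\sigma\in(2\rho,1)$ and $W$. There is a constant $C$ such that the following holds on every disk graph or unit ball graph with clique load at most $\rho$ and neighborhood load at most $W$.*

*(a) $0\le\ln(\nu_i^{(n)}/\nu_i^{(k)})\le C\sigma^k$ for all $i$ and $k$.*

*(b) $1/C\le p_i^{(k)}/\phi_i\le C$ for all $i$ and $k$.*

*(c) A randomized algorithm finds $\ln\nu_i^{(n)}$ within an additive error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.*

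Part (a) compares two approximations. The comparison with the targets is part (b). The proof rests on the fact that a set in which each link conflicts with almost everything is nearly a union of two cliques.

**Lemma 3.** *Let $G$ be a disk graph or unit ball graph with clique load at most $\rho$, and let $q$ be a positive integer. If $\phi(U)\le W$ and $\phi(U\setminus\mathcal N_v^+)\le W/q^3$ for all $v\in U$, then $\phi(U)\le2\rho+2W/q$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Choose $q$ with $\sigma'=2\rho+2W/q<\sigma$, and fix an order on $V$. Given a clique $K\subseteq\mathcal N_i^+$, we run the procedure of [12], starting from $U=\mathcal N_i^+$ and $T=\emptyset$. As long as some $v\in U$ has $\phi(U\setminus\mathcal N_v^+)>W/q^3$, select the first such $v$.

- If $v\in K$, add $v$ to $T$ and replace $U$ by $U\cap\mathcal N_v^+$.
- If $v\notin K$, remove $v$ from $U$.

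Every step shrinks $U$ and preserves $T\subseteq K\subseteq U$. Each addition to $T$ removes a load of more than $W/q^3$, so $|T|\le q^3$. A selected link lies in $K$ exactly when it lies in the final $T$, so the final $T$ determines the whole run. The final $U$ has load at most $\sigma'$ by Lemma 3. Lemma 2 now yields
$$a_{i,m}^{(n)}\le\sum_{l\le\min(q^3,m)}\binom mlW^l(\sigma')^{m-l}\le C_0\sigma^m, \tag{8}$$
where $C_0$ depends only on $\rho$, $\sigma$ and $W$. Parts (a) and (b) follow from (3), (6) and (7).

For (c), let $\varepsilon\le1/2$. By (8), the terms of (3) beyond some $m_0=O(\ln(1/\varepsilon))$ sum to at most $\varepsilon/2$. Put $w=\phi(\mathcal N_i^+)$, and draw $j_1,\ldots,j_{m_0}$ independently from $\mathcal N_i^+$ with probabilities $\phi_j/w$. The variable
$$Y=\sum_{m=1}^{m_0}\frac{w^m}{m}\,1_{\{\{j_1,\ldots,j_m\}\text{ is a clique}\}}$$
has mean $\sum_{m\le m_0}a_{i,m}^{(n)}/m$. It satisfies $0\le Y\le m_0\max(1,W)^{m_0}=\varepsilon^{-O(1)}$. By Chebyshev's inequality, an average of $\varepsilon^{-O(1)}$ independent copies suffices. ∎

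The condition on $\sigma$ cannot be relaxed below $2\rho$. Place $2M$ links at the corners of a regular polygon, and choose a common radius so that only opposite links do not conflict. We call this unit disk graph, known from [8], the *polygon network*. Give each link the target $\rho/M$. The words with letters in $k$ distinct opposite pairs, other than the pair of $i$, show that
$$\liminf_{M\to\infty}\big(\Lambda_i^{(k+1)}-\Lambda_i^{(k)}\big)\ge(2\rho)^k/k.$$
In particular, (a) holds for no $\sigma<1$ when $\rho=1/2$.

## V. Clique loads above one half

Throughout this section we fix $\rho\in(1/2,1)$ and a rational $\theta\in(1/2,\rho)$. The function $u\mapsto\ln(2e^{\theta u}-1)-u$ vanishes at zero and has slope $2\theta-1>0$ there. Hence there are $\tau,\gamma>0$ such that, for all $M$,
$$e^{-t}\big(2e^{\theta t/M}-1\big)^M\ge e^{\gamma M}\qquad\text{for }\tau M\le t\le2\tau M. \tag{9}$$

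### A. Starvation

**Theorem 2.** *There is a $c=c(\rho)>0$ with the following property. For every large even $n$ there are a unit disk graph and targets $\vec\phi\in\Gamma$, with clique load at most $\rho$ and all $\phi_j\ge1/(2n)$, such that $\Lambda_i^{(n)}\ge e^{cn}$ for all links and*
$$p_i^{(n)}\le\exp(-e^{cn})$$
*for all but two links.*

*Proof.* Take the polygon network with $n=2M+2$ links. Give one opposite pair the target $\theta/(2M)$ per link, and all other links the target $\theta/M$. For large $M$, the partition into opposite pairs satisfies (1).

Let $\nu_*,\Lambda_*$ refer to the special pair and $\nu,\Lambda$ to the other links, all for $k=n$. Put $x=e^{\theta t/(2M)}$. A clique contains at most one link of each pair, with no further constraint, so (4) reads
$$\Lambda=\int_0^\infty\big(x^2(2x-1)(2x^2-1)^{M-1}-1\big)e^{-t}\frac{dt}t,$$
$$\Lambda_*=\int_0^\infty\big(x(2x^2-1)^M-1\big)e^{-t}\frac{dt}t.$$
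As $x^2(2x-1)-(2x^2-1)=(x-1)^2(2x+1)\ge0$, inequality (9) gives $\Lambda\ge(e^{\gamma M}-1)\ln2$. It also gives
$$\Lambda_*-\Lambda=\int_0^\infty\frac{x^2-x}{2x^2-1}\,(2x^2-1)^Me^{-t}\frac{dt}t\ \ge\ \frac{1-e^{-\theta\tau/2}}2\,e^{\gamma M}\ln2.$$
Thus $\nu\le\nu_*$ for large $M$. A link outside the special pair has throughput
$$\frac{\nu+\nu^2}{Z(G)}\le\frac{\nu+\nu^2}{\nu_*+\nu_*^2}\le\frac{\nu}{\nu_*}=2e^{-(\Lambda_*-\Lambda)}.$$
Any $c<\gamma/2$ will do. ∎

The two links that ask for the least thus capture the channel. By Corollary 1, every fixed $k$, including the Bethe approximation, gives all links of these same networks a constant fraction of their targets.

### B. Hardness

We now use (9) as an amplifier. The *grid graph* of a finite set $X\subset\mathbb Z^2$ joins the points of $X$ at distance one.

**Lemma 4.** *Fix $\beta>1$. For $X\subseteq\{-L,\ldots,L\}^2$, the complement of the grid graph of $X$ is both a disk graph with radii in $[1,\beta]$ and a unit ball graph. Rational representations can be computed in time polynomial in $L$.*

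*Proof.* For $z=(z_1,z_2)\in X$ put $u=z_1+z_2$, $v=z_1-z_2$ and $\chi=(-1)^u$. Let $\eta=1/(BL)$ and $\delta=\eta/(BL^2)$, where $B$ is a large integer depending only on $\beta$. Define
$$r=\frac1{1+2\chi\eta v},\qquad g=\frac{1-2\chi\eta v}{4(1-4\eta^2)},\qquad h=\frac{g-u^2r}2.$$
Assign to $z$ the disk with radius $r$ and center $\chi\cdot(\delta ur,\ r+\delta^2h)$. The radii are $1+O(1/B)$, so they lie in $[1,\beta]$ after the picture is rescaled. Disks with the same $\chi$ have centers within $O(1/B)$ of $(0,\chi)$ and therefore intersect.

Now let $z$ and $z'$ have opposite signs $\chi$, and let $\Delta$ be the distance between their centers. We use the identities
$$(ur+u'r')^2-(r+r')(u^2r+u'^2r')=-rr'(u-u')^2,$$
$$\Big(\frac1r+\frac1{r'}\Big)(g+g')=\frac{1-\eta^2(v-v')^2}{1-4\eta^2}.$$
They give
$$\Delta^2-(r+r')^2=\delta^2rr'\left[\frac{1-\eta^2(v-v')^2}{1-4\eta^2}-(u-u')^2\right]+\delta^4(h+h')^2.$$

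Both $u-u'$ and $v-v'$ are odd, and $z,z'$ are grid neighbors exactly when both equal $\pm1$. In that case the bracket is at least $3\eta^2$. Otherwise it is at most $-5\eta^2$. The last term is $O(\delta^4L^4)=O(\delta^2\eta^2/B^2)$ and does not affect the sign. So two disks are disjoint exactly when their points are grid neighbors.

For balls of diameter one, use the centers
$$\chi\cdot\big(\delta z_1,\ \delta z_2,\ \tfrac12+\delta^2(\tfrac12-|z|^2)\big).$$
Balls with equal signs intersect. For opposite signs, the squared distance between the centers is $1+\delta^2(2-|z-z'|^2)+O(\delta^4L^4)$. Since $|z-z'|^2$ is either $1$ or at least $5$, the claim follows. ∎

**Lemma 5.** *Given $X\subseteq\{-L,\ldots,L\}^2$, with $L$ in unary, it is #P-hard to compute the numbers $f_0,f_1,\ldots$ of independent sets of each size in the grid graph of $X$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Fix $\beta>1$. There is a $c=c(\rho)>0$ such that it is #P-hard, under polynomial time Turing reductions, to compute $\ln\nu_i^{(n)}$ within an additive error $e^{cn}$ for targets $\vec\phi\in\Gamma$ with clique load at most $\rho$. This holds on disk graphs with radii in $[1,\beta]$, and it holds on unit ball graphs.*

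*Proof.* Take $X$ as in Lemma 5. We may assume that $N=|X|$ is large. Put
$$M=N^3,\qquad t_1=\lceil M/(1-\rho)\rceil,\qquad\mu=2^{-N-4}/t_1.$$
Enlarge the grid graph by $M$ isolated edges and one isolated point $i$. Let $G$ be its complement, represented as in Lemma 4. Then $n=2M+N+1\le3M$.

Give the $2M$ ends of the new edges the target $\theta/M$, and the other $N+1$ links the target $\mu$. As $\theta+(N+1)\mu\le\rho$, condition (1) holds.

Let $F(t)=e^{-(1-\mu)t}(2e^{\theta t/M}-1)^M$. Formula (4) becomes
$$\Lambda_i^{(n)}=\sum_{l=0}^Nf_lJ_l,$$
where $f_0=1$ and
$$J_0=\int_0^\infty\big(F(t)-e^{-t}\big)\frac{dt}t,\qquad J_l=\int_0^\infty F(t)(e^{\mu t}-1)^l\,\frac{dt}t\quad(l\ge1).$$

By the binomial theorem and Frullani's formula, each $J_l$ is a combination of $O(MN)$ logarithms of rationals in $[1-\rho,1]$, with integer coefficients of $O(M)$ bits. We can therefore compute numbers $\tilde J_l$ with $|\tilde J_l-J_l|\le2^{-N}$ in polynomial time.

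For $1\le l\le N$, inequality (9) gives
$$J_l\ge e^{\gamma M}\mu^N\ln2\ge e^{\gamma M/2}, \tag{10}$$
because $N\ln(1/\mu)=O(N^2)$.

Next we compare consecutive integrals. For $t\le t_1$ we have $e^{\mu t}-1\le2^{-N-3}$. For $t\ge t_1$ each integrand is at most $2^Me^{-(1-\rho)t}$, whose integral over this range is at most $(2/e)^M/(1-\rho)\le1$. Together with (10), this yields
$$J_{l+1}\le2^{-N-3}J_l+1\le2^{-N-2}J_l\qquad(1\le l<N).$$
Since $\sum_lf_l\le2^N$, it follows that $\sum_{j>l}f_jJ_j\le J_l/4$ for $l\ge1$.

Set $c=\gamma/12$. An approximation of $\ln\nu_i^{(n)}$ within $e^{cn}$ provides a number $\tilde\Lambda$ within $e^{\gamma M/4}+1$ of $\Lambda_i^{(n)}$. For $1\le l\le N$ we then have
$$\Big|\tilde\Lambda-\sum_{j\le l}f_j\tilde J_j\Big|\le J_l/4+e^{\gamma M/4}+2<\tilde J_l/2.$$
So $f_l$ is the integer nearest to $(\tilde\Lambda-\sum_{j<l}f_j\tilde J_j)/\tilde J_l$. This recovers $f_1,\ldots,f_N$ in turn. ∎

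## VI. Disk graphs with few radii

The disks in Theorem 3 have nearly equal radii, but many different ones. With a fixed number of interference ranges the hardness disappears.

We first evaluate the clique polynomial without listing cliques. The idea of checking distances along rotating calipers is taken from [13], the fan of triangles from [6], and the separate treatment of each radius from [11].

**Lemma 6.** *Fix $s$. Given $d$ disks with at most $s$ distinct radii, one can construct in polynomial time a sequence of $O(d^{4s+1})$ additions and multiplications that computes $\sum_K\prod_{j\in K}y_j$ from $0$, $1$ and the variables $y_j$. The sum runs over all cliques, including the empty one.*

*Proof.* Enlarge all radii by a common tiny amount, so that the graph is unchanged and no two disks are tangent. Then perturb the centers $o_j$, without changing the graph, so that they are distinct and the segments between them are nonvertical and pairwise nonparallel. In particular, no three centers are collinear. This needs only polynomially many bits, as the gaps from tangency are at least exponentially small in the input size, and each center in turn has to avoid polynomially many lines.

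*Tracks.* Let $e(\alpha)=(\cos\alpha,\sin\alpha)$, and let $\alpha$ run from $0$ to $\pi$. Every pair of disks can be named $(a,b)$ so that $o_b-o_a$ points in the direction $e(\alpha+\pi/2)$ for a unique $\alpha\in(0,\pi)$. We call this angle the *event* $(a,b)$. Distinct pairs have distinct events.

Consider a nonempty set $S$ of disks of one radius. Between events, its *top* and *bottom* are the members that maximize and minimize $\langle o_j,e(\alpha)\rangle$. They obey two rules.

1. If (top, bottom) starts as $(a_0,b_0)$, it ends as $(b_0,a_0)$.
2. At the event $(a,b)$, the top stays or moves from $a$ to $b$, and the bottom stays or moves from $b$ to $a$.

A *track* is any sequence of ordered pairs of disks of that radius, one pair for each interval between events, that obeys these rules.

We claim that tracks correspond bijectively to the convex hulls of the centers of the sets $S$. A hull determines its track, and its corners are exactly the centers that occur in that track. It remains to show that every track arises in this way.

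The top always moves strictly left and the bottom strictly right. If $a_0=b_0$, there are thus no moves, and we have the track of a single point. Otherwise, the moves of the top followed by those of the bottom form a closed polygonal path. The angles of its edges are $\alpha+\pi/2$ for the top and $\alpha+3\pi/2$ for the bottom, and they increase strictly within $(\pi/2,5\pi/2)$. The path therefore bounds a convex polygon, possibly a segment. The outer normals of its edges are the corresponding $e(\alpha)$ and $-e(\alpha)$, so this polygon has the given track.

*Weights.* Give a move of either kind from $a$ to $b$ the weight $y_b\prod_j(1+y_j)$. Here $j$ ranges over the disks of the same radius with center in the open triangle $o_{b_0}o_ao_b$, which is empty if degenerate. The weight of a track is the product of the weights of its moves, or $y_{a_0}$ if it has no moves.

Each corner of a polygon is entered once, and each interior center lies in exactly one triangle. The weight of a track is thus the sum of $\prod_{j\in S}y_j$ over the sets $S$ with that track. We add an empty track of weight one for $S=\emptyset$.

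*Cliques.* An arbitrary set $S$ has one track for each radius. Its *state* at $\alpha$ lists the current pair, or the empty symbol, for each radius. Call a state *valid* if its at most $2s$ disks intersect pairwise. All the states of a clique are valid.

Conversely, suppose that $a,b\in S$ are disjoint, with radii $r_a$ and $r_b$. After possibly exchanging $a$ and $b$, some $\alpha$ that is not an event satisfies
$$\langle o_a-o_b,e(\alpha)\rangle>r_a+r_b.$$
This inequality persists if we replace $a$ by the top for radius $r_a$ and $b$ by the bottom for radius $r_b$. The state at $\alpha$ is then not valid.

*Summation.* The required sum is therefore the total weight of the tuples of tracks that visit valid states only. For each of the $O(d^{2s})$ valid initial states, process the $O(d^2)$ events in order. Maintain, for every valid state, the total weight of the partial tuples that reach it. At the end, read off the entry prescribed by rule 1.

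An event changes only the $O(d^{2s-1})$ entries whose state contains one of its two disks, and each of these has at most four predecessors. The weights of all moves are computed beforehand in $O(d^4)$ operations. ∎

**Theorem 4.** *Fix $s$. Given disks with at most $s$ distinct radii, targets with clique load below one, a link $i$ and any $k\le n$, the number $\ln\nu_i^{(k)}$ can be computed deterministically within $2^{-b}$ in time polynomial in $b$ and the input size. Only the disks and targets of $\mathcal N_i^+$ are used.*

*Proof.* See Appendix C. ∎

The degree of the polynomial is high, so we do not claim a practical gain for small neighborhoods. As a by-product, Lemmas 4 to 6 show that counting the cliques of each size among given disks is polynomial for a fixed number of radii, and #P-hard when the radii range over $[1,\beta]$ with $\beta>1$.

## VII. Randomly placed links

The polygon network is a very special arrangement. For the placement and targets in the first experiment of [18], the threshold moves from $1/2$ to one.

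**Theorem 5.** *Fix $R\in(0,1]$ and $0<\rho<\sigma<1$. Place a sequence of points independently and uniformly in the unit square, and let $G_n$ join those among the first $n$ that are at distance less than $R$. Give each link the target $\rho/\omega_n$, where $\omega_n$ is the largest clique size of $G_n$. Then there is a constant $C=C(R,\rho,\sigma)$ such that, almost surely, parts (a) and (b) of Theorem 1 hold for all large $n$.*

*Proof.* Divide the square into cells of side $\eta$, where $\rho(1+3\eta/R)^2<\sigma$. Let $\mathcal U$ be the finite family of unions of cells with diameter at most $R+3\eta$. Every clique lies in a member of $\mathcal U$. By the isodiametric inequality, each member has area at most $\pi(R+3\eta)^2/4$.

The points in a fixed open disk of diameter $R$ inside the square form a clique. The strong law of large numbers therefore gives $\omega_n\ge(1-o(1))n\pi R^2/4$. Applying the same law to the members of $\mathcal U$, we find that almost surely all of them have load at most $\sigma$ for large $n$.

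Then $a_{i,m}^{(n)}\le|\mathcal U|\sigma^m$ for all $i$ and $m$. This takes the place of (8). The neighborhood load is bounded because $G_n$ is a unit disk graph, so (3), (6) and (7) apply as before. ∎

## VIII. Conclusions

For disk graphs with a bounded radius ratio and for unit ball graphs, clique load $1/2$ is the exact worst-case threshold for the size $k_{max}$ clique approximation. Below it, a moderate $k_{max}$ suffices at any density and a larger one is safe. Above it, $k_{max}=n$ can be intractable, and it can perform far worse than the Bethe approximation. Cost and quality are separate matters: on unit disk graphs the size $n$ rates are computable in polynomial time, yet they may starve almost every link.

Several questions remain. We have not determined the complexity or the throughput guarantee at load exactly $1/2$. We also do not know whether the exponent in Theorem 4 must grow with the number of radii, or whether that theorem holds when only the conflict graph is given.

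## Appendix A. Proof of Lemma 3

We use [2, Theorems 1 and 2]: *the complement of a disk graph or of a unit ball graph has no induced subgraph that is a disjoint union of two odd cycles.* What follows is a weighted version of an argument from that paper.

Let $H$ be the complement of $G[U]$. It suffices to make $H$ bipartite by deleting a load of at most $2W/q$, since what remains is then a union of two cliques of $G$.

Assume that $H$ is not bipartite, and let $D$ be a shortest odd cycle, of length $g$. It is an induced cycle. Let $d(x)$ be the distance in $H$ from $x$ to $D$, possibly infinite. By the cited theorems, the vertices with $d(x)\ge2$ induce a bipartite graph.

If $g<2q^2$, delete all vertices that have a neighbor in $D$. These include $D$ itself, and their load is at most $gW/q^3\le2W/q$.

Now let $g\ge2q^2$. One of the layers $\{x:d(x)=j\}$ with $1\le j\le q$ has load at most $W/q$. Delete it. The vertices beyond it induce a bipartite graph and have no edges to $I=\{x:d(x)<j\}$.

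For $x\in I$, choose a nearest vertex $\pi(x)$ of $D$. The cycle contains $q$ disjoint intervals of $2q$ consecutive vertices. For one of them, say $P$, the set $\pi^{-1}(P)$ has load at most $W/q$. Delete this set as well.

Let $xy$ be a remaining edge inside $I$. It yields a walk from $\pi(x)$ to $\pi(y)$ of length $\ell=d(x)+1+d(y)<2q$. The two arcs of $D$ between these vertices have lengths $A$ and $g-A$, named so that $A\equiv\ell\pmod2$. The walk and the second arc form an odd closed walk, so $\ell+g-A\ge g$. Hence $A<2q$.

The first arc has both ends outside $P$ and is too short to cross $P$. It thus lies on the path $D-P$. Number the vertices along this path, and color $x$ by the parity of $d(x)$ plus the number of $\pi(x)$. As $A\equiv d(x)+d(y)+1\pmod2$, the vertices $x$ and $y$ get different colors. The remaining graph is therefore bipartite. ∎

## Appendix B. Proof of Lemma 5

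Counting the independent sets of a planar graph $H$ of maximum degree four is #P-hard [16]. In polynomial time, such a graph can be drawn without crossings in a grid of polynomial size, with vertices at lattice points and edges along grid lines [17], [4]. We stretch the edges of this drawing, a standard device in counting reductions [7].

Put $q=2|V(H)|+3$ and scale the drawing by $4q$. On each edge of $H$, pick one scaled unit segment. In local coordinates it runs from $(0,0)$ to $(4q,0)$. For $j=1,\ldots,(q+1)/2$, replace its point $(4j,0)$ by the three points $(4j-1,1)$, $(4j,1)$ and $(4j+1,1)$. These detours stay at least three steps from the ends of the segment, and they create no other adjacencies.

Let $X$ be the resulting set of lattice points. Its grid graph is a subdivision of $H$. An edge of original length $\ell$ now has $4q\ell-1+(q+1)=q(4\ell+1)$ interior vertices.

Let $I_X(z)=\sum_lf_lz^l$ and $I_H(z)$ be the independence polynomials. Define
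$$A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad P=\begin{pmatrix}1&z\\1&0\end{pmatrix}.$$
Summing over the $m$ interior vertices of a subdivided edge gives the matrix $P^mA$, indexed by the states (inactive or active) of its two ends. An edge of $H$ itself gives $A$.

Put $\alpha_0=0$, $\alpha_1=1$ and $\alpha_{j+1}=\alpha_j+z\alpha_{j-1}$. From $P^2=P+z\,\mathrm{Id}$ we obtain $P^q=\alpha_qP+z\alpha_{q-1}\mathrm{Id}$ by induction. Every $m$ is a multiple of $q$, so
$$I_X(z)\equiv(z\alpha_{q-1})^{(|X|-|V(H)|)/q}\,I_H(z)\pmod{\alpha_q}.$$

Since $\alpha_j(0)=1$ for $j\ge1$, the recursion shows that $z\alpha_{q-1}$ and $\alpha_q$ are coprime in $\mathbb Q[z]$. Moreover $\deg\alpha_q=(q-1)/2>\deg I_H$. We can therefore recover $I_H$ from $I_X$ in polynomial time by arithmetic modulo $\alpha_q$. The number of independent sets of $H$ is $I_H(1)$. ∎

## Appendix C. Proof of Theorem 4

We discretize (4) by the trapezoidal rule in the variable $\ln t$, as is customary for exponential sums [1].

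Let $d=|\mathcal N_i|$, and let $\delta$ be the reciprocal of the product of the denominators of the targets in $\mathcal N_i^+$. Every clique $K\ni i$ then has $1-\phi(K)\in[\delta,1]$. Counting the pairs $K\subseteq L$ in (2) gives $\sum_{K\ni i}|c_K|\le3^d$.

For $x\in[\delta,1]$, consider the Schwartz function
$$\psi_x(u)=\exp(-xe^u)-\exp(-e^u).$$
Its integral is $-\ln x$. For real $\xi\ne0$, the integral $\int\psi_x(u)e^{\mathrm i\xi u}du$ equals $x^{-\mathrm i\xi}-1$ times Euler's gamma function at $\mathrm i\xi$. Its modulus is thus at most $2\sqrt{\pi/(\xi\sinh\pi\xi)}$.

For a positive integer $B$, Poisson summation therefore gives
$$\frac1B\sum_{j\in\mathbb Z}\psi_x(j/B)=-\ln x+O(e^{-\pi^2B}),$$
with an absolute implied constant. As $0\le\psi_x(u)\le e^{-|u|}/\delta$, the terms with $|j|>B^2$ contribute at most $2e^{-B}/\delta$.

Take $x=1-\phi(K)$, multiply by $c_K$ and sum over $K\ni i$. With $t_j=e^{j/B}$, identity (5) yields
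$$\Lambda_i^{(k)}=\frac1B\sum_{|j|\le B^2}\Big(e^{-t_j(1-\phi_i)}Q_i^{(k)}(y(t_j))-e^{-t_j}\Big)+O(3^de^{-B}/\delta).$$
Some $B=O(b+d+\ln(1/\delta))$ makes the error at most $2^{-b-2}$.

To evaluate $Q_i^{(k)}$, apply Lemma 6 to the disks of $\mathcal N_i$, with $zy_j$ in place of $y_j$. Carry out the operations on the coefficients of polynomials in $z$, and add the coefficients of $z^0,\ldots,z^{k-1}$.

It remains to control rounding. By (5), the first term in each summand is at most $3^d$. A relative accuracy of $2^{-O(b+d+\ln B)}$ therefore suffices for it. We use floating point numbers with mantissas and exponents of polynomial length, which is possible because $e^{-B}\le t_j\le e^B$. The exponentials and the inputs $y(t_j)$ can be computed to this precision in polynomial time.

The evaluation of $Q_i^{(k)}$ only adds and multiplies nonnegative numbers. Each of its monomials passes through polynomially many roundings, since the dynamic program only multiplies table entries by precomputed products of at most $d$ factors. A mantissa of polynomial length thus gives the required relative accuracy. Adding $\ln\phi_i$ completes the computation. ∎
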